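# A Short Proof of Eighth-Order Convergence for the Sharma–Sharma Family of Root-Finding Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Sharma and Sharma (2012) for their family of three-step methods with two weight functions. The three steps are shown to be instances of one formula, which factors exactly when the pole of $1/f$ at the root is split off. The order then follows from two cancellations, and the error constant from three Taylor coefficients. The result is local and concerns a simple root of a $C^4$ function. As in the original proof, the weights satisfy five conditions at zero and are, respectively, three times and twice differentiable there. The order is at least eight, and is exactly eight when the error constant is nonzero.

## 1. Introduction

A simple root $r$ of a nonlinear equation $f(x)=0$ usually has to be found by iteration. Newton's method,

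$$x_{i+1}=x_i-\frac{f(x_i)}{f'(x_i)},\qquad i=0,1,2,\ldots, \tag{1.1}$$

obtains order two from two evaluations. The methods of Ostrowski [1] and King [2] obtain order four from three. Kung and Traub [3] reached order $2^{n-1}$ with $n$ evaluations and conjectured that no method without memory does better. A proof of the conjecture is given in a recent preprint of Colbrook [4].

Sharma and Sharma [5] extended Ostrowski's method to order eight with four evaluations. In [6] they introduced a wider family containing two weight functions. Their convergence proof [6, Theorem 4.1] expands $f$ to degree eight and carries the series through all three steps, with thirteen auxiliary coefficient expressions along the way. Zhanlav, Ulziibayar, and Chuluunbaatar [7] later gave general order criteria for two- and three-point iterations; see also [8]. A proof by that route rests on the criterion, which must itself be proved and then checked for the method at hand.

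Here we prove the theorem of [6], together with its error equation, from elementary calculus alone. We observe that all three steps have the same form, and we factor that form exactly. Each error is then the preceding error times an explicit factor. The order estimate takes three displayed lines, and a few more give the constant.

The tools have a history. Working with $1/f$ is the idea behind König's methods (see [9]), and Larkin [10] used divided differences of $1/f$ for root finding. The splitting $1/f(t)=1/t+h(t)$ is familiar from univalence criteria such as [11]. Exact error formulas in terms of divided differences are standard for the Newton and secant methods; see Sidi [12]. Our contribution is the common form of the three steps and the proof that it yields. The family, the conditions on the weights, and the error constant are due to [6].

Section 2 fixes the terminology. Section 3 recalls the method and factors its steps, and Section 4 proves the theorem. Particular weights are considered in Section 5 and an exact example in Section 6. Section 7 concludes the paper.

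## 2. Basic Definitions

**Definition 2.1.** Let $x_i\to r$ and $e_i=x_i-r$. The convergence has *order at least* $q$ if $e_{i+1}=O(|e_i|^q)$. It has *order exactly* $q$ if $e_{i+1}/e_i^q$ tends to a finite nonzero limit, called the *asymptotic error constant*. An iteration is stopped if $x_i=r$.

**Definition 2.2.** The *divided difference* of a $C^1$ function $g$ is

$$g[s,t]=\int_0^1 g'\bigl(s+\theta(t-s)\bigr)\,d\theta. \tag{2.1}$$

It equals $(g(t)-g(s))/(t-s)$ when $s\ne t$, and $g'(t)$ when $s=t$.

**Definition 2.3.** At a simple root $r$ of $f$, we write $A_k=f^{(k)}(r)/(k!\,f'(r))$.

## 3. The Method

The family of [6] is

$$
\begin{aligned}
w_i&=x_i-\frac{f(x_i)}{f'(x_i)},\\
z_i&=w_i-\omega(\lambda_i)\frac{f(w_i)}{f'(x_i)},\\
x_{i+1}&=z_i-W(\mu_i)\frac{f[x_i,w_i]\,f(z_i)}{f[x_i,z_i]\,f[w_i,z_i]},
\end{aligned}\tag{3.1}
$$

where $\lambda_i=f(w_i)/f(x_i)$, $\mu_i=f(z_i)/f(x_i)$, and the real weight functions $\omega$ and $W$ are defined near $0$.

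Let $f$ be $C^4$ near its simple root $r$. Replacing $f(t)$ by $f(r+t)/f'(r)$ shifts all the points by $-r$ and leaves $\lambda_i$, $\mu_i$, and $A_k$ unchanged. We may therefore take $r=0$ and $f'(0)=1$, so that each point is its own error. We drop the index $i$, write $\hat x$ for $x_{i+1}$, and take $x\ne0$ small.

The function $f(t)/t=f[0,t]$ is $C^3$ by (2.1) and equals $1$ at $0$. Its reciprocal $p$ is thus $C^3$ near $0$, and $h(t)=p[0,t]$ is $C^2$. This gives

$$f(t)=\frac{t}{p(t)},\qquad p(t)=1+t\,h(t), \tag{3.2}$$

that is, $1/f(t)=1/t+h(t)$. Put

$$D(s,t)=1-st\,h[s,t].$$

Since $s\,p(t)-t\,p(s)=(s-t)D(s,t)$, we have

$$f[s,t]=\frac{D(s,t)}{p(s)\,p(t)}, \tag{3.3}$$

where the case $s=t$ follows by continuity. Consequently,

$$T(s,t,u):=\frac{f[s,t]\,f(u)}{f[s,u]\,f[t,u]}=u\,\frac{p(u)\,D(s,t)}{D(s,u)\,D(t,u)}. \tag{3.4}$$

The first correction in (3.1) is $T(x,x,x)$, and the third is $W(\mu)T(x,w,z)$. The Newton step gives $f[x,w]=(1-\lambda)f'(x)$, so the second correction is $V(\lambda)T(x,x,w)$, where

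$$V(t)=(1-t)^2\omega(t).$$

By (3.4), the scheme is therefore exactly

$$w=x\left[1-\frac{p(x)}{D(x,x)}\right]=-x^2\,\frac{h(x)+xh'(x)}{D(x,x)}, \tag{3.5}$$

$$z=w\left[1-\frac{V(\lambda)\,p(w)\,D(x,x)}{D(x,w)^2}\right],\qquad \lambda=\frac{w\,p(x)}{x\,p(w)}, \tag{3.6}$$

$$\hat x=z\left[1-\frac{W(\mu)\,p(z)\,D(x,w)}{D(x,z)\,D(w,z)}\right],\qquad \mu=\frac{z\,p(x)}{x\,p(z)}. \tag{3.7}$$

## 4. Convergence of the Method

**Theorem 4.1.** *Let $f$ be a real function of class $C^4$ near a simple root $r$. Suppose that*

$$\omega(0)=1,\quad \omega'(0)=2,\quad \omega''(0)=8,\quad W(0)=1,\quad W'(0)=1,$$

*and that $\omega'''(0)$ and $W''(0)$ exist and are finite. Then, for every $x_0$ sufficiently close to $r$, the iteration (3.1) is well defined and converges to $r$ with order at least eight. Its error satisfies*

$$e_{i+1}=Ce_i^8+o(e_i^8), \tag{4.1}$$

*where*

$$C=A_2^2\,(A_2^2-A_3)\left[\left(\frac{\omega'''(0)}6-5\right)A_2^3-4A_2A_3+A_4\right]. \tag{4.2}$$

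*In particular, the order is exactly eight when $C\ne0$. If $f$ is $C^5$ and $\omega^{(4)}(0)$ exists and is finite, the remainder in (4.1) is $O(e_i^9)$.*

**Proof.** We use the normalization of Section 3 and let $x\to0$. Write $h(t)=a+bt+ct^2+o(t^2)$. Then $h'(t)=b+2ct+o(t)$, and (2.1) gives

$$D(s,t)=1-st\,\bigl[b+c(s+t)+o(|s|+|t|)\bigr]. \tag{4.3}$$

With $\kappa=\omega'''(0)/6-6$, the conditions on the weights give

$$V(t)=1+t^2+\kappa t^3+o(t^3),\qquad W(t)=1+t+O(t^2). \tag{4.4}$$

We use one rule throughout. In a quotient of products of factors $1+O(x^k)$, the deviations from $1$ add, with a minus sign for factors in the denominator, up to an error $O(x^{2k})$.

*The order.* From (3.5) and the formula for $\lambda$,

$$w=-ax^2+O(x^3),\qquad \lambda=-ax+O(x^2). \tag{4.5}$$

Every factor of the quotient in (3.6) is thus $1+O(x^2)$, and $D(x,w)=1+O(x^3)$. Since $\lambda^2+aw=O(x^3)$,

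$$z=w\,\bigl[-\lambda^2-aw+bx^2+O(x^3)\bigr]=bx^2w+O(x^5). \tag{4.6}$$

Hence $z=O(x^4)$ and $\mu=bxw+O(x^4)$. In (3.7), the factors $p(z)$, $D(x,z)$, and $D(w,z)$ are $1+O(x^4)$, while $D(x,w)=1-bxw+O(x^4)$. Therefore

$$\hat x=z\,\bigl[-\mu+bxw+O(x^4)\bigr]=O(x^8). \tag{4.7}$$

The values of $p$ and $D$ above tend to $1$, and $\lambda,\mu\to0$. So for some $\varepsilon>0$ the step is defined, and $|\hat x|\le |x|/2$, whenever $0<|x|\le\varepsilon$. Iterates starting in this range converge to the root, with order at least eight by (4.7).

*The constant.* We keep one more term in each of the three lines. In place of (4.5), we have

$$w=-ax^2-2bx^3+O(x^4),\qquad \lambda=-ax-(a^2+2b)x^2+O(x^3),$$

so that $\lambda^2+aw=2a(a^2+b)x^3+O(x^4)$. Then (3.6) gives

$$
\begin{aligned}
z&=w\,\bigl[-\lambda^2-\kappa\lambda^3-aw+x^2(b+2cx)-2bxw+o(x^3)\bigr]\\
&=x^2w\,\bigl[b+dx+o(x)\bigr],\qquad\text{where } d=2c+(\kappa-2)a^3.
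\end{aligned}\tag{4.8}
$$

Thus $\mu=xw\,[b+(ab+d)x]+o(x^4)$. Every factor of the quotient in (3.7) is $1+O(x^3)$, and its denominator is $1+O(x^5)$. Hence

$$
\begin{aligned}
\hat x&=z\,\bigl[-\mu-az+xw(b+cx)+o(x^4)\bigr]\\
&=z\,\bigl[(c-2ab-d)\,x^2w+o(x^4)\bigr]\\
&=a^2b\,(c-2ab-d)\,x^8+o(x^8).
\end{aligned}\tag{4.9}
$$

Comparing coefficients in $p(t)\cdot f(t)/t=1$ gives

$$a=-A_2,\qquad b=A_2^2-A_3,\qquad c=-A_2^3+2A_2A_3-A_4.$$

So $c-2ab-d=(\kappa+1)A_2^3-4A_2A_3+A_4$, and (4.9) is (4.1).

Finally, if $f$ is $C^5$ and $\omega^{(4)}(0)$ is finite, then $h$ is $C^3$, and the $o$-terms in (4.3) and (4.4) are $O(s^2+t^2)$ and $O(t^4)$. Each $o(x^k)$ above then becomes $O(x^{k+1})$. $\square$

**Remark 4.2.** Formula (4.2) agrees with [6, (4.20)]. The finiteness of $W''(0)$ is not listed in the statement of [6, Theorem 4.1], but it is assumed in the proof there, at (4.16). Some condition of this kind is necessary. Indeed, the $C^1$ weight $W(t)=1+t+|t|^{7/6}$ has $W(0)=W'(0)=1$, and its last term adds $-z|\mu|^{7/6}(1+o(1))$ to (3.7). If $ab\ne0$, then $z\sim-abx^4$ and $\mu\sim-abx^3$, so $|\hat x|\sim|ab|^{13/6}|x|^{15/2}$ and the order is less than eight.

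## 5. Some Particular Forms

The weights enter (4.2) only through $m=\omega'''(0)/6-5$. For the three forms of $\omega$ proposed in [6], its values are as follows.

| $\omega(t)$ | $m$ |
|---|---|
| $1+2t+4t^2+\alpha t^3$ | $\alpha-5$ |
| $1+2t/(1-2t+\alpha t^2)$ | $3-2\alpha$ |
| $\bigl(1+2\alpha t+2\alpha(\alpha+1)t^2\bigr)^{1/\alpha}$, $\alpha\ne0$ | $(1-12\alpha-4\alpha^2)/3$ |

The forms of $W$ proposed there are $1+t+\gamma t^2$, $1+t/(1+\gamma t)$, and, for $\gamma\ne0$, $(1+\gamma t)^{1/\gamma}$. All six weights are analytic at $0$ and satisfy the hypotheses of Theorem 4.1, which therefore covers every combination of them.

## 6. An Example

As a check on the constant, take

$$f(t)=\frac{t}{1+t+t^2}=t-t^2+t^4-\cdots,$$

with Ostrowski's weight $\omega(t)=1/(1-2t)$ and with $W(t)=1+t$. Here $A_2=-1$, $A_3=0$, $A_4=1$, and $m=3$, so (4.2) predicts $C=-2$.

Since $h(t)=1+t$ and $D(s,t)=1-st$, the step can be computed in closed form. We find

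$$w=-\frac{x^2(1+2x)}{1-x^2},\qquad \frac{\lambda}{1-2\lambda}=-\frac{x(1+2x)(1-x^2)}{1+x+x^2},$$

and then

$$z=w-\frac{(x-w)\lambda}{1-2\lambda}=x^2w,\qquad \hat x=-\frac{2z^2(1+x+z)}{(1+xw)(1-xz)}. \tag{6.1}$$

As $z\sim-x^4$, this gives $\hat x\sim-2x^8$, as predicted.

## 7. Conclusions

The single identity (3.4) factors the error in all three steps of the Sharma–Sharma family. Under the hypotheses of Theorem 4.1, each weight then produces one cancellation. The conditions on $\omega$ supply the term $\lambda^2$ that cancels $aw$ in (4.6), and the conditions on $W$ supply the term $\mu$ that cancels $bxw$ in (4.7). These two cancellations give order at least eight, and one further term gives the error constant. Both require only four continuous derivatives of $f$.
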